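# A Short Proof of the Leave-One-Out Bound for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The generalization ability of a Support Vector Machine (SVM) can be estimated by counting its leave-one-out errors. For separable data, theorem 4 of [Chapelle, 1998] bounds this count by $4R^2\mathbf{w}^2$, where $\mathbf{w}$ is the normal vector of the optimal hyperplane and $R$ is the radius of the smallest ball around the support vectors. This paper gives a short proof of that theorem, with the same constant, the same radius and a free bias term.

The idea is to subtract the classifier trained without a point from the classifier trained with it. If the point is a leave-one-out error, this affine function must vary by at least 1 between the point and any other support vector of its class, so it is steep. But its slope is controlled by the Lagrange multiplier of the point, which therefore cannot be small. Neither the dual objective nor the multipliers of the reduced problem are needed.

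A few more lines improve the bound to $R^2\mathbf{w}^2+2$, which is asymptotically exact.

Section 2 fixes the notation. Section 3 states the bounds and compares the argument with earlier ones. The proof of the main theorem is in appendix A, and the proof of the improvement is in appendix B.

## 2 Support Vector Machines

### 2.1 Optimal separating hyperplane

Consider a linearly separable sample $(\mathbf{x}_i,y_i)_{1\le i\le N+1}$, with $N\ge1$, $y_i=\pm1$, and $\mathbf{x}_i$ in $\mathbb{R}^n$ or in the feature space of a kernel. The optimal separating hyperplane is given by the function $f(\mathbf{x})=\mathbf{w}\cdot\mathbf{x}+b$ which minimizes $\mathbf{w}^2=\mathbf{w}\cdot\mathbf{w}$ subject to

$$y_if(\mathbf{x}_i)\ge1\quad\text{for all } i. \tag{1}$$

We assume that both labels occur, so that $\mathbf{w}\ne0$. (Otherwise all the classifiers considered are constant and none makes an error.)

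The only result we use without proof is the Kuhn-Tucker characterization of the optimum: a function $f$ satisfying (1) is optimal if and only if there are multipliers $\alpha_i\ge0$ with

$$\mathbf{w}=\sum_i\alpha_iy_i\mathbf{x}_i,\qquad \sum_i\alpha_iy_i=0,\qquad y_if(\mathbf{x}_i)=1\ \text{ whenever }\alpha_i>0. \tag{2}$$

Fix any such multipliers. The *support vectors* are the points with $\alpha_i>0$, and $R$ is the radius of the smallest ball containing them.

By the first two conditions in (2), every affine function $h(\mathbf{x})=\mathbf{u}\cdot\mathbf{x}+a$ satisfies

$$\sum_i\alpha_iy_ih(\mathbf{x}_i)=\mathbf{w}\cdot\mathbf{u}. \tag{3}$$

The choices $h=f$ and $h=1$ give

$$\sum_{y_i=1}\alpha_i=\sum_{y_i=-1}\alpha_i=\frac{\mathbf{w}^2}{2}. \tag{4}$$

In particular each class has a support vector. So $f$ takes the values $1$ and $-1$ in a ball of diameter $2R$, and

$$R^2\mathbf{w}^2\ge1. \tag{5}$$

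### 2.2 Leave-One-Out procedure

Let $f_p(\mathbf{x})=\mathbf{w}_p\cdot\mathbf{x}+b_p$ be a solution of the same minimization problem with the constraint $i=p$ omitted. We call $p$ an *error* if $y_pf_p(\mathbf{x}_p)\le0$, so that ties count against the machine. The number of errors is written $\mathcal{L}_{N+1}$.

## 3 Bounds on the leave-one-out estimator

### 3.1 The radius-margin bound

**Theorem 1 ([Chapelle, 1998], theorem 4)** *Every linearly separable sample satisfies*

$$\mathcal{L}_{N+1}\le4R^2\mathbf{w}^2 .$$

**Proof:** Given in appendix A.

### 3.2 Earlier approaches

Bounds of this kind go back to [Vapnik and Chervonenkis, 1974] and [Vapnik, 1998, chapter 10]. We keep their plan, which is to show that

$$4R^2\alpha_p\ge1\quad\text{for every error } p, \tag{6}$$

and then to sum over $p$. The whole difficulty lies in (6), which [Monfrini and Guermeur, 2008] quote as the "key lemma".

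The usual route estimates, from above and from below, how much the optimal value of the dual problem drops when $\mathbf{x}_p$ is removed. Each estimate requires constructing a feasible dual vector and expanding the dual objective at it. With a bias, both vectors must also respect $\sum_i\alpha_iy_i=0$. A step length is then optimized. This is the proof in [Chapelle, 1998], and variants of it give the bounds of [Vapnik and Chapelle, 2000] and [Joachims, 2000]. A compact recent version is in [Raginsky and Recht, 2026], for hyperplanes through the origin and with the radius taken over the whole sample.

A second route, closer to ours in spirit, is that of [Hanneke and Kontorovich, 2019]. They move many of the steps to the primal space and cover the bias term, in order to obtain the minimax expected error up to a constant factor.

Appendix A does not estimate the change in the optimal value at all. It inserts $h=f-f_p$ into (3) and applies the Cauchy-Schwarz inequality once. Comparing two minimizers through their optimality conditions is a standard device in stability analysis [Bousquet and Elisseeff, 2002, Zhang, 2003]. Testing the expansion (2) against other separators also appears, without a bias, in [Hanneke and Kontorovich, 2026]. The step specific to our proof is to cancel the bias by evaluating $h$ at a support vector *of the full problem* which is *in the same class* as $\mathbf{x}_p$.

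This choice also justifies taking the radius over the support vectors alone. The second perturbation in [Chapelle, 1998] needs points of the opposite class lying on the margin of $f_p$, and these may all be outside the ball of radius $R$.

**Example:** Take the positive points $\mathbf{x}_1=(0,1)$, $\mathbf{x}_2=(11,2)$ and the negative points $\mathbf{x}_3=(0,-1)$, $\mathbf{x}_4=(7,-2)$. Then $f(s,t)=t$, $\boldsymbol\alpha=(\frac12,0,\frac12,0)$ and $R=1$. Without $\mathbf{x}_1$, the solution is $f_1(s,t)=(s+t-9)/4$, with multiplier $1/16$ on $\mathbf{x}_2$ and on $\mathbf{x}_4$. Hence

$$1-y_1f_1(\mathbf{x}_1)=3>2=4R^2\alpha_1 .$$

So the intermediate inequality $4R^2\alpha_p\ge1-y_pf_p(\mathbf{x}_p)$, eq (34) of [Chapelle, 1998], can fail. Appendix A shows that its consequence (6) is nevertheless always true.

### 3.3 A sharper bound

Comparing $\mathbf{x}_p$ with the weighted mean of the support vectors, instead of with a single one, removes the factor 4.

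**Theorem 2** *Every linearly separable sample satisfies*

$$\mathcal{L}_{N+1}\le R^2\mathbf{w}^2+2 .$$

*For every integer $m\ge2$, there is a sample with $\mathcal{L}_{N+1}=2m$ and $R^2\mathbf{w}^2+2=2m+1/m$.*

**Proof:** Given in appendix B.

By (5), this bound is at most $3R^2\mathbf{w}^2$. We are not aware of an earlier statement of it. It plays no part in the proof of theorem 1.

## 4 Conclusion

The radius-margin bound follows from the Kuhn-Tucker conditions applied to a single function, the difference of two classifiers. The argument allows the support vectors to change arbitrarily when a point is removed, and it leads to the best possible coefficient of $R^2\mathbf{w}^2$. Only the separable case has been treated. The soft-margin statement of [Chapelle, 1998], theorem 5 there, is a separate question.

## A Proof of theorem 1

**Theorem 1** *Every linearly separable sample satisfies $\mathcal{L}_{N+1}\le4R^2\mathbf{w}^2$.*

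**Proof:** Let $p$ be an error. By symmetry of the labels we may suppose $y_p=1$. Put $h=f-f_p$, with slope $\mathbf{u}=\mathbf{w}-\mathbf{w}_p$. We have $f(\mathbf{x}_p)\ge1$ and $f_p(\mathbf{x}_p)\le0$, while a support vector with $i\ne p$ has $y_if(\mathbf{x}_i)=1\le y_if_p(\mathbf{x}_i)$. Thus

$$h(\mathbf{x}_p)\ge1,\qquad y_ih(\mathbf{x}_i)\le0\ \text{ for every support vector with } i\ne p. \tag{7}$$

For $0\le s\le1$, the convex combination $f_p+sh$ of $f_p$ and $f$ satisfies the constraints $i\neq p$. So $(\mathbf{w}_p+s\mathbf{u})^2$ is smallest at $s=0$, which gives $\mathbf{w}_p\cdot\mathbf{u}\ge0$. Together with (3) and (7), this yields

$$\mathbf{u}^2\le\mathbf{w}\cdot\mathbf{u}=\sum_i\alpha_iy_ih(\mathbf{x}_i)\le\alpha_ph(\mathbf{x}_p). \tag{8}$$

If the positive class has a support vector $\mathbf{x}_q$ with $q\ne p$, then $h(\mathbf{x}_q)\le0$. By Cauchy-Schwarz and (8),

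$$h(\mathbf{x}_p)^2\le\big(h(\mathbf{x}_p)-h(\mathbf{x}_q)\big)^2\le\mathbf{u}^2\,(\mathbf{x}_p-\mathbf{x}_q)^2\le\alpha_ph(\mathbf{x}_p)\,(\mathbf{x}_p-\mathbf{x}_q)^2. \tag{9}$$

Hence $\alpha_p(\mathbf{x}_p-\mathbf{x}_q)^2\ge1$. In particular $\mathbf{x}_p$ is a support vector too, so it is within $2R$ of $\mathbf{x}_q$, and $4R^2\alpha_p\ge1$.

If there is no such $q$, then $\alpha_p=\mathbf{w}^2/2$ by (4), and $4R^2\alpha_p\ge2$ by (5).

Summing over the errors gives $\mathcal{L}_{N+1}\le4R^2\sum_i\alpha_i=4R^2\mathbf{w}^2$. $\square$

**Remark:** For hyperplanes through the origin, $h$ is linear and (8) holds as before, whether or not $p$ is an error. When $h(\mathbf{x}_p)>0$, the origin can replace $\mathbf{x}_q$ in (9). This gives at once $1-y_pf_p(\mathbf{x}_p)\le\alpha_p\mathbf{x}_p^2$, the inequality behind the bounds of [Jaakkola and Haussler, 1999] and [Raginsky and Recht, 2026].

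## B Proof of theorem 2

**Upper bound.** Let $\mathbf{c}=\sum_i\alpha_i\mathbf{x}_i/\mathbf{w}^2$, which by (4) is a weighted mean of the support vectors. Take an error $p$, with $y_p=1$ and $h$, $\mathbf{u}$ as in appendix A, and set

$$K=2\alpha_ph(\mathbf{x}_p)-\mathbf{u}^2 .$$

By (7) and (8), $K\ge\alpha_p$. By (6) and (4), $0<\alpha_p\le\mathbf{w}^2/2$. Since $h$ is affine, (3), (7) and (8) give

$$\mathbf{w}^2h(\mathbf{c})=\sum_i\alpha_ih(\mathbf{x}_i)=2\sum_{y_i=1}\alpha_ih(\mathbf{x}_i)-\mathbf{w}\cdot\mathbf{u}\le K .$$

Expanding $\big(\alpha_p(\mathbf{x}_p-\mathbf{c})-\mathbf{u}\big)^2\ge0$, and using $\mathbf{u}\cdot(\mathbf{x}_p-\mathbf{c})=h(\mathbf{x}_p)-h(\mathbf{c})$, we get

$$\alpha_p^2(\mathbf{x}_p-\mathbf{c})^2\ge K-2\alpha_ph(\mathbf{c})\ge K\Big(1-\frac{2\alpha_p}{\mathbf{w}^2}\Big)\ge\alpha_p\Big(1-\frac{2\alpha_p}{\mathbf{w}^2}\Big).$$

So every error, of either label, satisfies $1\le\alpha_p(\mathbf{x}_p-\mathbf{c})^2+2\alpha_p/\mathbf{w}^2$. Summing,

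$$\mathcal{L}_{N+1}\le\sum_i\alpha_i(\mathbf{x}_i-\mathbf{c})^2+2 .$$

The weighted mean $\mathbf{c}$ minimizes $\mathbf{z}\mapsto\sum_i\alpha_i(\mathbf{x}_i-\mathbf{z})^2$. At the center of the smallest ball around the support vectors, this function is at most $R^2\mathbf{w}^2$. The bound follows.

**Sharpness.** We use regular simplices, which are also extremal for the VC dimension of margin classifiers [Hush and Scovel, 2001]. Let $\mathbf{v}_1,\dots,\mathbf{v}_m\in\mathbb{R}^{m-1}$ be the vertices of a regular simplex centered at the origin, with

$$\mathbf{v}_i^2=r^2=2m-3+\frac1m .$$

Take the $m$ positive points $(\mathbf{v}_i,\mathbf{0},1)$ and the $m$ negative points $(\mathbf{0},\mathbf{v}_i,-1)$. Conditions (1) and (2) hold with $\mathbf{w}=(\mathbf{0},\mathbf{0},1)$, $b=0$ and $\alpha_i=1/(2m)$. The points have equal norms and mean zero, so $R^2=r^2+1$ and $R^2\mathbf{w}^2+2=2m+1/m$.

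Remove $\mathbf{x}_p=(\mathbf{v}_p,\mathbf{0},1)$. The class means become

$$\mathbf{a}_+=\Big(-\frac{\mathbf{v}_p}{m-1},\mathbf{0},1\Big),\qquad\mathbf{a}_-=(\mathbf{0},\mathbf{0},-1).$$

Since $\mathbf{v}_p\cdot\mathbf{v}_i$ is the same for all $i\neq p$, the function $\mathbf{x}\mapsto(\mathbf{a}_+-\mathbf{a}_-)\cdot\mathbf{x}$ is constant on each remaining class. The perpendicular bisector of $\mathbf{a}_+$ and $\mathbf{a}_-$, with its equation scaled to equal $\pm1$ at $\mathbf{a}_\pm$, therefore satisfies (1) and (2) for the reduced sample, with multipliers constant on each class. So it is the optimal hyperplane. Finally,

$$(\mathbf{x}_p-\mathbf{a}_+)^2-(\mathbf{x}_p-\mathbf{a}_-)^2=\frac{m^2r^2}{(m-1)^2}-(r^2+4)=\frac{1}{m(m-1)}>0,$$

so $\mathbf{x}_p$ lies strictly on the negative side. By symmetry, all $2m$ points are errors. $\square$
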